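# How Much Less than Top-k Is Sufficient for Ranking?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k learning to rank saves pairwise preference judgments by ordering only the best documents of each query. Lan, Niu, Guo and Cheng argued that this ground-truth is as good as a full order. We determine how much further the saving can go. We study worst-case learning of $2^d$ rankers from $N$ independent queries with $n$ documents each. The judgments on a query follow one total order, gains are exponential in position as in their paper, and the cutoff $k$ is fixed.

A top-k label costs at least $n-1$ judgments. For large $N/d$ and $n\ge\ln^4(N/d)$, we prove that the threshold for attaining the full-order regret rate $\sqrt{d/N}$ is $n/4$ judgments per query for NDCG@k. It is $(1-2^{-k})n/2$ for ERR@k, and $n/2$ for two measures that depend only on the true top $k$. Below the threshold, we find the minimax regret over all adaptive labeling strategies, up to logarithmic factors.

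For large $n$ and small $\varepsilon$, we also prove that regret $\varepsilon$ requires $\Omega(nd/\varepsilon^2)$ judgments in total. Labeling the top $O(\log(1/\varepsilon))$ documents attains this bound when $\log(1/\varepsilon)\le n/\log n$.

**Keywords:** Learning to Rank, Top-k, Preference Judgments, Lower Bounds

## 1. INTRODUCTION

Training data for ranking can be collected by asking an assessor which of two documents is better. Sorting $n$ documents in this way takes order $n\log n$ judgments. Top-k learning to rank [12] lowers the cost by ordering only the best $k$.

Lan et al. [10] asked whether this is sufficient. They observed that test performance stabilizes quickly as $k$ grows, and argued that top-k losses bound $1-\mathrm{NDCG@}k$ more tightly than full-order losses do. They left MAP, ERR and a statistical comparison of the two settings for future work.

Decreasing $k$ cannot bring the cost below $n-1$, since every document except the best must lose a judgment. A learner, however, need not identify the best document of any training query. So it is not clear whether top-k labeling is close to the limit.

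The gain used in [10] suggests that there is room. The document at position $j$ has gain $2^{n-j}-1$, which is exactly the number of subsets of size at least two in which it is the best. The winner of a random half of the list therefore gives unbiased estimates of all gains, at a cost of about $n/2$ judgments. We show that the true limit is $n/4$.

Fix $k$ and $p\in(0,1)$, and allow $pn$ adaptive judgments per query. Suppose that the learner chooses among $2^d$ rankers, that $N/d$ is large, and that $n\ge\ln^4(N/d)$. Each measure then has a critical fraction $p_*$.

| Measure | $p_*$ |
|---|---|
| NDCG@k, cut off at predicted rank $k$ | $1/4$ |
| ERR@k | $(1-2^{-k})/2$ |
| NDCG@k, cut off at true position $k$ as in [10, Eq. (9)] | $1/2$ |
| Average precision, with the true top $k$ relevant | $1/2$ |

For $p>p_*$, the minimax regret is $\Theta(\sqrt{d/N})$, as with full-order ground-truth. For $p\le p_*$, it is, up to logarithmic factors,

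$$\left(\frac dN\right)^{\gamma/2},\qquad \gamma=\frac{p/(1-p)}{p_*/(1-p_*)}.$$

The optimal rates are attained by labeling the top of a *random subset* of the documents. The lower bounds cover every strategy, including those that move back and forth between queries.

We then remove the limit per query and count all judgments. Unless the target regret is nearly exponentially small in $n$, no strategy improves on labeling the top of the whole list by more than a constant factor.

Section 2 gives the background and Section 3 the algorithms. Section 4 proves the bounds, and Section 5 concludes.

## 2. BACKGROUNDS

This section introduces the setting, the measures and the closest earlier work.

### 2.1 Learning to Rank from Preference Judgments

A query $x$ has documents $[n]=\{1,\dots,n\}$ and a hidden total order $y$. The pairs $(x,y)$ are drawn independently from an arbitrary distribution $P$. A *judgment* reveals the order of two documents in $y$. A ranker $f$ maps $x$ to a list $(f_1,\dots,f_n)$.

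Let $s_i$ be the number of documents above $i$ in $y$. As in [10], the label of a document is $n$ minus its position. After division by $2^{n-1}$, its gain is

$$g_i=2^{-s_i}-2^{1-n}.$$

Put $D(r)=1/\log_2(1+r)$ and $Z_k=\sum_{r\le k}D(r)(2^{1-r}-2^{1-n})\in[1/2,2]$. We study four measures $M(f;x,y)$:

$$\mathrm{NDCG@}k=\frac1{Z_k}\sum_{r\le k}D(r)g_{f_r},\qquad \mathrm{ERR@}k=\sum_{r\le k}\frac{g_{f_r}}r\prod_{j<r}(1-g_{f_j}),$$

$$\mathrm{tNDCG@}k=\frac1{Z_k}\sum_{r:\,s_{f_r}<k}D(r)g_{f_r},\qquad \mathrm{AP}_k=\frac1k\sum_{r:\,s_{f_r}<k}\frac{|\{j\le r:s_{f_j}<k\}|}{r}.$$

The first two are the usual measures [7, 3]. The third is the form of NDCG in [10, Eq. (9)]. The last two depend on $y$ only through its top $k$.

### 2.2 Learning from Partial Rankings

Xia et al. [16] studied the consistency of top-k losses, and Niu et al. [12] gave a labeling procedure with $O(n\log k)$ judgments. Like [10], these works take the form of the label as given.

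In voting, Bentert and Skowron [2] approximate scoring rules from rankings of random subsets. Halpern et al. [6] characterize the scoring rules that can be computed exactly from subsets of a given size. Their hard instances place two candidates next to each other and let their order depend on their position. We use this device in Section 4.2.2.

Ouaguenouni et al. [13] trade comparisons per voter against the number of voters. They show that estimating the chance of being first among $m$ candidates needs $m-1$ comparisons per voter. Aiyer and Shao [1] determine how many repeated comparisons are needed in a heterogeneous Bradley–Terry model. Krichene and Rendle [9] correct ranking metrics computed from sampled items. These works do not give the thresholds above.

Our analytic tools come from lossy population recovery, where each bit of a sample is seen with probability $p$. The unbiased inversion of random erasures appears in Dvir et al. [5], and complex analysis was applied in [11, 4, 14]. The closest result is that of Polyanskiy, Suresh and Wu [14], who found a transition at $p=1/2$ with exponent $p/(1-p)$. Our exponent for tNDCG and AP equals theirs, and our use of tangent discs and an exponential test function follows their method.

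Three further steps are needed here. Our learner chooses its observations adaptively (Lemma 5 and Theorem 3). ERR involves several positions jointly (Lemmas 1 and 2). Finally, the sharp lower bound of [14, Theorem 1] assumes a dimension at least of the order of the sample size, whereas our lists may be polylogarithmic in $N$ (Lemma 6).

## 3. RANKING ALGORITHMS

Each algorithm below builds an estimate $\widehat M(f)$ of the measure on every training query. It returns the ranker with the largest average estimate. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $p$ and may change between occurrences.

### 3.1 Algorithm in Top-L Setting

We write $L$ for the depth of a label, to distinguish it from the cutoff $k$. A knockout tournament, replayed along one path for each further document, orders the top $L$ of a set $S$ with at most

$$|S|+L\lceil\log_2n\rceil \tag{1}$$

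judgments [8]. Take $S=[n]$ and $L\ge k$, and set the gains below position $L$ to zero. This determines each measure to within $C2^{-L}$.

### 3.2 Algorithm in Sampled Setting

We first put the four measures in a common form, using the following parameters.

| Measure | $h$ | $\theta_j$, for $1\le j\le h$ |
|---|---|---|
| NDCG@k | $1$ | $1/2$ |
| ERR@k | $k$ | $2^{-j}$ |
| tNDCG@k and $\mathrm{AP}_k$ | $k$ | $0$ |

Set $\theta=\theta_h$ and $p_*=(1-\theta)/2$. Set $\beta_0=0$, and $\beta_j=(1-\theta_j)/(1-\theta)\in[1/2,1]$ for $j\ge1$.

A *chain* is a tuple $A$ of between $1$ and $h$ distinct documents, listed in the order of $y$. For $i\notin A$, let $j_A(i)$ be the number of members of $A$ below $i$. For $S\supseteq A$, define

$$\varphi_A^S(z)=\prod_{i\in S\setminus A}\bigl(1-\beta_{j_A(i)}(1-z)\bigr).$$

**LEMMA 1.** *There are coefficients $a_0$ and $a_A$, bounded in modulus by $C$ and depending only on $f(x)$ and the tuple $A$, such that*

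$$M(f;x,y)=a_0+\Phi(\theta),\qquad\text{where }\ \Phi(w)=\sum_{\text{chains }A}a_A\varphi_A^{[n]}(w).$$

PROOF. NDCG@k and ERR@k are multilinear polynomials of degree at most $h$ in the variables $2^{-s_{f_r}}$, with bounded coefficients. For a chain of length $m$,

$$\sum_{i\in A}s_i=\binom m2+\sum_{i\notin A}j_A(i).$$

Hence $\prod_{i\in A}2^{-s_i}=2^{-\binom m2}\varphi_A^{[n]}(\theta)$, which gives the representation.

For the other two measures and $|A|=k$, the value $\varphi_A^{[n]}(0)$ is the indicator that $A$ is the true top-k list. Let $a_A$ be the value of the measure on that list, and let all other coefficients vanish. □

Now include each document in $S$ independently with probability $\rho$, and define

$$\Phi_S(z)=\sum_{\text{chains }A\subseteq S}\rho^{-|A|}a_A\varphi_A^S(z).$$

Let $\Phi_{S,L}$ be the same sum over the chains within the top $L$ of $S$. It can be computed from the top-L label of $S$, because every lower document contributes a factor of one.

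> **Alg. 1: Learning in Sampled Setting**
>
> **Input:** a budget $q$, a rate $\rho$, a depth $L$ and a complex measure $\nu$.
>
> **For** each training query:
> 1. Sample $S$ at rate $\rho$.
> 2. If (1) exceeds $q$, ask nothing and set $\widehat M(f)=a_0$.
> 3. Otherwise order the top $L$ of $S$, and set $\widehat M(f)=a_0+\operatorname{Re}\int\Phi_{S,L}\,d\nu$.
>
> **Output:** a ranker with the largest average $\widehat M(f)$.

For NDCG@k the idea is simple. Give a sampled document the weight $\rho^{-1}(1-\frac1{2\rho})^r$, where $r$ counts the sampled documents above it, and give unsampled documents weight zero. The expected weight of document $i$ is $2^{-s_i}$. The weights decay in $r$ exactly when $\rho>1/4$.

## 4. THEORETICAL ANALYSIS

We first analyze Alg. 1. We then construct one family of distributions that gives all the lower bounds.

### 4.1 Problem Formalization

A learner knows a class $\mathcal F$ of at most $2^d$ rankers, where $d\ge1$ is an integer. It sees $N$ queries and requests judgments in any adaptive, randomized order. It then returns $\hat f\in\mathcal F$. Its regret is

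$$\max_{f\in\mathcal F}\mathbb E\,M(f;x,y)-\mathbb E\,M(\hat f;x,y),$$

where $(x,y)$ is a fresh query and the second expectation includes training.

Let $R(q)$ be the minimax regret with at most $q$ judgments on each query. It is the supremum over query spaces and classes $\mathcal F$, of the infimum over learners, of the supremum over $P$. Write $\ell=\ln(N/d)$. Theorems 1 and 2 assume

$$p\in(0,1)\text{ fixed},\qquad q=\lfloor pn\rfloor,\qquad \ell\ge\ell_0(k,p),\qquad n\ge\ell^4. \tag{2}$$

We use a standard consequence of Hoeffding's inequality and a union bound. Suppose that the estimates are i.i.d. across queries, with $|\widehat M|\le b$ and bias at most $b'$. Then the empirical maximizer has regret at most

$$Cb\sqrt{d/N}+2b'. \tag{3}$$

### 4.2 Theoretical Results

Put

$$\lambda=\frac1p-1,\qquad\kappa=\frac1{p_*}-1=\frac{1+\theta}{1-\theta},\qquad\gamma=\frac\kappa\lambda.$$

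If $p\le p_*$, then $\lambda\ge\kappa\ge1$. We also need an elementary fact. For real $u<\zeta$ and complex $w\ne\zeta$,

$$\operatorname{Re}\frac1{\zeta-w}\ge\frac1{\zeta-u}\iff w\text{ lies in the closed disc with diameter }[u,\zeta], \tag{4}$$

with equality on the boundary.

#### 4.2.1 Sampled Labels: Upper Bound of Regret

**LEMMA 2.** *Let $\rho\ge p/2$ and $0<\eta\le1$. Then $\mathbb E_S\Phi_S(z)=\Phi(1-\rho+\rho z)$. For $|z|\le1-\eta$, each of $|\Phi(z)|$, $|\Phi_S(z)|$ and $|\Phi_{S,L}(z)|$ is at most $C\eta^{-h}$, and*

$$|\Phi_S(z)-\Phi_{S,L}(z)|\le C\eta^{-h}e^{-\eta L/4}.$$

PROOF. A chain $A$ is sampled with probability $\rho^{|A|}$. Independently, each other document contributes a factor with mean $1-\rho\beta_j(1-z)$. This equals $1-\beta_j(1-w)$ at $w=1-\rho+\rho z$, which proves the identity.

For $j\ge1$ we have $|1-\beta_j+\beta_jz|\le1-\eta/2$. So if $r$ documents of $S\setminus A$ lie above the last member of $A$, then $|\varphi_A^S(z)|\le e^{-\eta r/2}$. At most $\binom{r+m-1}{m-1}$ chains of length $m$ have a given $r$, and

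$$\sum_{r\ge0}\binom{r+m-1}{m-1}e^{-\eta r/4}=(1-e^{-\eta/4})^{-m}\le C\eta^{-h}.$$

This gives the first three bounds, with $S=[n]$ for $\Phi$. The chains omitted from $\Phi_{S,L}$ have $r>L-h$, which gives the last. □

When $p\le p_*$, the points $1-\rho+\rho z$ with $|z|<1$ do not reach $\theta$. We extrapolate with a Carleman-type contour formula.

**LEMMA 3.** *Let $p\le p_*$, let $t$ be sufficiently large, and put $\eta=1/t$ and $\rho=p-\eta$. There is a complex measure $\nu$ on $|z|=1-\eta$, of total variation at most $Cte^{(\lambda-\kappa)t}$, such that every polynomial $\Phi$ satisfies*

$$\Bigl|\Phi(\theta)-\int\Phi(1-\rho+\rho z)\,d\nu(z)\Bigr|\le Ce^{-\kappa t}\max_{|w|=1-\rho\eta}|\Phi(w)|.$$

PROOF. Let $\Gamma$ be the circle $\{1-\rho+\rho z:|z|=1-\eta\}$. Its real diameter is $[w_0,w_1]$, where $w_0=1-2\rho+\rho\eta$ and $w_1=1-\rho\eta$. Note that $\theta\le1-2p\le w_0-2\eta$. Put $\zeta=1-2\rho\eta$ and

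$$V(w)=\exp\Bigl(\frac{2t}{\zeta-w}-\frac{2t}{\zeta-\theta}\Bigr).$$

The circle $|w|=w_1$ encloses both $\theta$ and $\zeta$, while $\Gamma$ encloses only $\zeta$. By the residue theorem,

$$\Phi(\theta)=\frac1{2\pi i}\Bigl(\oint_{|w|=w_1}-\oint_\Gamma\Bigr)\frac{\Phi(w)V(w)}{w-\theta}\,dw.$$

Recall that $2/(1-\theta)=1/p_*$. On the first circle, (4) with $u=-w_1$ gives

$$|V|\le\exp\bigl(t-t/p_*+O(1)\bigr)\le Ce^{-\kappa t},$$

and $|w-\theta|\ge1/4$. This integral is the error term.

On $\Gamma$, (4) with $u=w_0$ gives

$$|V|\le\exp\bigl(t/p-t/p_*+O(1)\bigr)\le Ce^{(\lambda-\kappa)t},$$

and $|w-\theta|\ge2\eta$. This integral, with its sign and written in the variable $z$, defines $\nu$. □

**THEOREM 1.** *Assume (2). For each of the four measures,*

$$R(q)\le\begin{cases}C(d/N)^{1/2},&p>p_*,\\ C\ell^{h+1}(d/N)^{\gamma/2},&p\le p_*.\end{cases}$$

PROOF. We choose the parameters of Alg. 1 in two cases.

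1. If $p>p_*$, take $\rho=(p+p_*)/2$ and let $\nu$ be the unit mass at $z_0=1-2p_*/\rho$. Then $|z_0|<1$ and $1-\rho+\rho z_0=\theta$. Put $\eta=1-|z_0|$ and $K=1$.
2. If $p\le p_*$, take $\eta$, $\rho$ and $\nu$ from Lemma 3 with $t=\ell/(2\lambda)$. The total variation of $\nu$ is at most $K=C\ell e^{(1-\gamma)\ell/2}$.

In both cases take $L=\lceil8\ell/\eta\rceil\le C\ell^2$. Since $p-\rho\ge c/\ell$ and $n\ge\ell^4$, we have

$$L\lceil\log_2n\rceil+1\le(p-\rho)n/2.$$

By Hoeffding's inequality, Step 2 applies with probability at most $e^{-n(p-\rho)^2/2}\le e^{-2\ell}$. Lemma 2 now gives $|\widehat M|\le CK\eta^{-h}$ and

$$\mathbb E[\widehat M(f)\mid x,y]=a_0+\operatorname{Re}\int\Phi(1-\rho+\rho z)\,d\nu+O(K\eta^{-h}e^{-2\ell}).$$

In the first case the main term is $M(f;x,y)$ by Lemma 1. In the second it is within $C\ell^he^{-\gamma\ell/2}$ of it, by Lemmas 1–3. Apply (3) with $\sqrt{d/N}=e^{-\ell/2}$. □

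#### 4.2.2 Block Distributions

Call documents $1,\dots,h+1$ the *block*, and the other $n'=n-h-1$ documents *ordinary*. Given $s\in\{0,\dots,n'\}$ and $\sigma\in\{\pm1\}$, generate $y$ as follows.

1. Order the ordinary documents uniformly at random.
2. Insert the block, in the order $1,\dots,h+1$, after the first $s$ of them.
3. If $\sigma=-1$, swap documents $h$ and $h+1$.

Let $f^+$ be the list $(1,\dots,n)$, and let $f^-$ be this list with $h$ and $h+1$ swapped. Substitution gives $M(f^+)-M(f^-)=\sigma\Delta(s)$, with $\Delta$ as follows.

| Measure | $\Delta(s)$ |
|---|---|
| NDCG@k | $Z_k^{-1}\bigl(1-D(2)\mathbf 1_{k\ge2}\bigr)2^{-s-1}$ |
| ERR@k | $k^{-1}2^{-s-k}\prod_{j=1}^{k-1}(1+2^{1-n}-2^{1-j-s})$ |
| tNDCG@k | $Z_k^{-1}\bigl(D(k)-D(k+1)\bigr)(2^{1-k}-2^{1-n})\mathbf 1_{s=0}$ |
| $\mathrm{AP}_k$ | $\mathbf 1_{s=0}/(k(k+1))$ |

In particular, with $0^0=1$,

$$\Delta(s)=\alpha\theta^s+\sum_{j=1}^{h-1}\alpha_j2^{-js},\qquad|\alpha|\ge c,\quad|\alpha_j|\le C, \tag{5}$$

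where the sum is present only for ERR.

Fix a distribution $\mu$ for $s$ and a function $\psi$ with $|\psi|\le1$. For $v\in\{-1,0,1\}^d$, define $P_v$ by taking $x$ uniform on $[d]$, drawing $s\sim\mu$ independently, and setting

$$\mathbb E[\sigma\mid x,s]=v_x\psi(s).$$

Let $\mathcal F$ consist of the $2^d$ maps from $[d]$ to $\{f^+,f^-\}$. Let $Q_v$ be the law of everything the learner sees, including its random seed. Let $v^{(j)}$ be $v$ with coordinate $j$ set to zero. The next lemma is a form of Assouad's method [15].

**LEMMA 4.** *Suppose that the average of $\mathrm{KL}(Q_v\|Q_{v^{(j)}})$ over $v\in\{\pm1\}^d$ and $j\in[d]$ is at most $1/8$. Then the regret under some $P_v$ is at least $\delta/4$, where $\delta=|\sum_s\mu(s)\psi(s)\Delta(s)|$.*

PROOF. By the inequalities of Pinsker and Jensen, the average total variation distance between $Q_v$ and $Q_{v^{(j)}}$ is at most $1/4$. The average distance between the two laws that differ in the sign of $v_j$ is therefore at most $1/2$. These two laws favor opposite lists at $x=j$. So the learner picks the worse list there with average probability at least $1/4$. Each such mistake costs $\delta/d$. □

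A learner with $q$ judgments can touch $2q$ documents and choose among them adaptively. We show that, on block distributions, it learns no more than it would by sorting the block together with $q$ fixed ordinary documents. Define the hypergeometric law

$$H(r\mid s)=\binom sr\binom{n'-s}{q-r}\Big/\binom{n'}q.$$

**LEMMA 5.** *Let $q\le n'$, and consider a learner that asks at most $q$ judgments per query. Let $(s^{(i)},\sigma_i)$ be the parameters of query $i$, and draw $r_i\sim H(\cdot\mid s^{(i)})$ independently. The learner's transcript can be simulated from its seed and $(x_i,r_i,\sigma_i)_{i\le N}$, without knowledge of the $s^{(i)}$.*

PROOF. Fix the seed and the $x_i$, so that the learner is a finite decision tree. A leaf $\tau$ is reached exactly when each $y_i$ agrees with the answers that $\tau$ records for query $i$. Its probability is thus a product over queries.

Consider one query. Contract the block to a single vertex and draw an edge for each judgment recorded in $\tau$. The component of the block contains a set $U$ of at most $q$ ordinary documents. Every judgment lies within this component or compares two ordinary documents outside $U$.

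Given $(s,\sigma)$, the relative order of the ordinary documents outside $U$ is uniform and independent of the positions of all other documents. The judgments outside the component therefore contribute a factor that does not depend on $(s,\sigma)$.

Enlarge $U$ to a set $U'$ of exactly $q$ ordinary documents, chosen from $\tau$ alone. The number $r$ of its members above the block has law $H(\cdot\mid s)$. Given $(r,\sigma)$, the order on $U'$ and the block has a law that does not depend on $s$.

Multiplying over queries, we obtain numbers $\mathcal K\ge0$ with

$$\Pr(\tau\mid\mathbf s,\boldsymbol\sigma)=\sum_{\mathbf r}\mathcal K(\tau\mid\mathbf r,\boldsymbol\sigma)\prod_iH(r_i\mid s^{(i)}).$$

The sets $U'$ vary with $\tau$, so we must still show that $\mathcal K$ is a probability kernel. Summing over $\tau$ gives

$$\sum_{\mathbf r}\Bigl(\sum_\tau\mathcal K(\tau\mid\mathbf r,\boldsymbol\sigma)-1\Bigr)\prod_iH(r_i\mid s^{(i)})=0\qquad\text{for all }\mathbf s\in\{0,\dots,q\}^N.$$

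The matrix $(H(r\mid s))_{0\le r,s\le q}$ is triangular with positive diagonal. Its $N$-th tensor power is invertible, so every bracket is zero. □

#### 4.2.3 Block Distributions: Lower Bound per Query

We now choose $\psi$ so that it affects the measure but is nearly invisible through $H$.

**LEMMA 6.** *Let $p\le p_*$ and $q=\lfloor pn\rfloor$. Let $t$ be sufficiently large, $n\ge t^4$ and $J=\lceil12\lambda t^2\rceil$. There is a real $\psi$, supported on $\{0,\dots,J\}$, with $|\psi|\le1$ and*

$$\Bigl|\sum_s\psi(s)\Delta(s)\Bigr|\ge ce^{-\kappa t},\qquad\max_r\Bigl|\sum_s\psi(s)H(r\mid s)\Bigr|\le Ce^{-\lambda t}.$$

PROOF. Put $\eta=1/t$, $\zeta=1+\eta$ and

$$\Psi(w)=\exp\Bigl(\frac t\zeta-\frac{2t}{\zeta-w}\Bigr).$$

By (4), $|\Psi|\le1$ on $|w|<\zeta$. Its Taylor coefficients are real, and the $s$-th has modulus at most $\zeta^{-s}$. Let $\Psi_J(w)=\sum_{s\le J}\psi(s)w^s$ be its Taylor polynomial. For $|w|\le1+\eta/2$,

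$$|\Psi(w)-\Psi_J(w)|\le\sum_{s>J}(1-\eta/4)^s\le4te^{-3\lambda t}\le e^{-2\lambda t}. \tag{6}$$

First, for $w\in[0,1/2]$ we have $\Psi(w)=\exp(-t\frac{1+w}{1-w}+O(1))$. The rate $\frac{1+w}{1-w}$ equals $\kappa$ at $\theta$. It is strictly larger at the other points $2^{-j}$ that occur in (5), and also $2\lambda>\kappa$. So the term $\alpha\Psi(\theta)$ dominates $\sum_s\psi(s)\Delta(s)$, which proves the first inequality.

Second, put $\rho=q/n'=p+O(1/n)$. Using (4) with $u=1-2\rho-\eta$, and then (6), we get

$$|\Psi_J(w)|\le e^{t-t/(\rho+\eta)}+e^{-2\lambda t}\le Ce^{-\lambda t}\qquad\text{if }|w-(1-\rho)|\le\rho+\eta/2. \tag{7}$$

For independent $X\sim\mathrm{Bin}(s,\rho)$ and $Y\sim\mathrm{Bin}(n'-s,\rho)$,

$$H(r\mid s)=\Pr(X=r,\ Y=q-r)\big/\Pr(X+Y=q).$$

The denominator does not depend on $s$ and is at least $c/\sqrt n$ by Stirling's formula. Let $b(\omega)=1-\rho+\rho e^{i\omega}$, so that $|b(\omega)|\le e^{-c_1\omega^2}$ on $[-\pi,\pi]$ for some $c_1=c_1(p)>0$. Fourier inversion in both variables gives

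$$\Bigl|\sum_s\psi(s)H(r\mid s)\Bigr|\le C\sqrt n\,\max_\phi\int_{-\pi}^{\pi}\Bigl|\sum_{s\le J}\psi(s)b(\phi)^sb(\omega)^{n'-s}\Bigr|\,d\omega.$$

We bound the integrand in two cases.

1. If $|\omega|\le\eta/4$, then $|1-b(\omega)|\le\eta/4$. So $b(\phi)/b(\omega)$ is within $\eta/2$ of $b(\phi)$, and (7) applies to it. The integrand equals $|b(\omega)|^{n'}|\Psi_J(b(\phi)/b(\omega))|$, which is at most $Ce^{-\lambda t}e^{-c_1n\omega^2/4}$.
2. If $|\omega|>\eta/4$, then $n\omega^2\ge t^2/16$. As $n'-J\ge n/2$, the integrand is at most $(J+1)e^{-c_1n\omega^2/2}$. For large $t$ this is at most $e^{-\lambda t}e^{-c_1n\omega^2/4}$.

The integral is therefore at most $Ce^{-\lambda t}/\sqrt n$, which proves the second inequality. □

**THEOREM 2.** *Assume (2). For each of the four measures:*

*(1) the minimax regret is at least $c(d/N)^{1/2}$, even with full-order ground-truth;*

*(2) if $p\le p_*$, then $R(q)\ge c\,\ell^{-2}(d/N)^{\gamma/2}$.*

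PROOF. For the first claim, let $\mu$ be the point mass at $s=1$ for ERR and at $s=0$ otherwise. Then $\Delta(s)\ge c$. Take $\psi=\sqrt{d/(8N)}$. The $\chi^2$-divergence of $P_v$ from $P_{v^{(j)}}$ is $\psi^2/d=1/(8N)$. Since $\mathrm{KL}\le\chi^2$ and KL adds over queries, Lemma 4 applies.

For the second claim, take $t=\ell/(2\lambda)+t_0$, with a constant $t_0$ chosen below. For large $\ell$ we have $t\le\ell$, so Lemma 6 supplies $\psi$. Let $\mu$ be uniform on $\{0,\dots,W\}$, where $W=\lceil2Jn'/q\rceil$. Then $J\le W\le C\ell^2\le n'$. We claim that

$$\bar H(r):=\sum_{s\le W}H(r\mid s)\ge\tfrac12\qquad\text{for }0\le r\le J.$$

To see this, fix $q$ ordinary documents, and let $X_s$ count those among the first $s$ in a uniform order of all ordinary documents. Then $X_s\sim H(\cdot\mid s)$, and $X_s$ rises from zero in steps of zero or one. Hence $\bar H(r)\ge\Pr(X_W\ge J)$. The mean of $X_W$ is at least $2J$ and its variance is at most its mean. Chebyshev's inequality proves the claim.

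For $r>J$ we have $\sum_s\psi(s)H(r\mid s)=0$. So the $\chi^2$-divergence of the law of $(x,r,\sigma)$ under $v$ from its law under $v^{(j)}$ is

$$\frac1{d(W+1)}\sum_{r\le J}\frac{\bigl(\sum_s\psi(s)H(r\mid s)\bigr)^2}{\bar H(r)}\le\frac{Ce^{-2\lambda t}}d.$$

By Lemma 5 and data processing,

$$\mathrm{KL}(Q_v\|Q_{v^{(j)}})\le Ce^{\ell-2\lambda t}=Ce^{-2\lambda t_0}.$$

Choose $t_0$ to make this at most $1/8$. Lemma 4 applies with $\delta\ge ce^{-\kappa t}/(W+1)\ge c\ell^{-2}e^{-\gamma\ell/2}$. □

#### 4.2.4 Block Distributions: Lower Bound in Total

A learner with no limit per query might screen many queries cheaply and spend its judgments on the informative ones. This saves at most a constant factor.

**THEOREM 3.** *Fix $k$ and one of the four measures. Let $n\ge n_0(k)$ and $0<\varepsilon\le\varepsilon_0(k)$.*

*(1) There is a class of $2^d$ rankers with the following property. For any $N$, every learner with regret at most $\varepsilon$ under all distributions asks at least $cnd/\varepsilon^2$ judgments in expectation under some distribution.*

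*(2) For every class of at most $2^d$ rankers, top-L labeling with $L=O(\log(1/\varepsilon))$ attains regret $\varepsilon$ with at most $C(n+L\log n)d/\varepsilon^2$ judgments.*

PROOF. The second claim follows from Section 3.1 and (3), with $N=\lceil Cd/\varepsilon^2\rceil$.

For the first, let $\mu$ be uniform on $\{0,1\}$ and $\psi(s)=\xi(-1)^s$, where $0<\xi\le1/2$. The table for $\Delta$ gives $|\Delta(0)-\Delta(1)|\ge c$ for large $n$. For ERR with $k\ge2$, this uses $\Delta(0)\le2^{1-n}$. Thus $\delta\ge c\xi$.

Suppose that the expected number of judgments is at most $B$ under every $P_v$. We may assume that none is repeated. We condition on the seed and the $x_i$, and average over them at the end.

First, we bound the divergence by a sum over queries. For a leaf $\tau$, let $E_i$ be the event that $y_i$ agrees with its answers on query $i$, and let $q_i$ be the number of these answers. Let $P^0$ be the block distribution with $s\sim\mu$ and unbiased $\sigma$. Put

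$$u_i=\mathbb E^0[\sigma(-1)^s\mid E_i],\qquad z_i=\xi v_{x_i}u_i.$$

Then $Q_v(\tau)=\prod_iP^0(E_i)(1+z_i)$. Dividing by $1+z_i$ gives the law of the leaf when query $i$ alone is changed to $P^0$. Hence $\mathbb E_v[1/(1+z_i)]=1$, and so $\mathbb E_v[z_i/(1+z_i)]=0$. For $|z|\le1/2$,

$$\ln(1+z)\le z\le\frac z{1+z}+2z^2.$$

It follows that

$$\sum_j\mathrm{KL}(Q_v\|Q_{v^{(j)}})=\sum_i\mathbb E_v\ln(1+z_i)\le2\xi^2\sum_i\mathbb E_vu_i^2. \tag{8}$$

Second, we show that $\mathbb E_vu_i^2\le8\,\mathbb E_vq_i/n'$. Let $T$ be the set of ordinary documents judged on query $i$, so that $|T|\le2q_i$. For a fixed set $T$, the best ordinary document lies in $T$ with probability $|T|/n'$, even given the relative order on $T$. Call the query *exposed* if an ordinary document was judged above a block document.

1. Suppose that the query is not exposed. Changing $s$ from $0$ to $1$ can invalidate its answers only if the best ordinary document lies in $T$. So the ratio $P^0(E_i\mid s=1)/P^0(E_i\mid s=0)$ lies in $[1-|T|/n',1]$. Under $P^0$, the variables $\sigma$ and $s$ remain independent given $E_i$. Therefore $u_i^2\le|u_i|\le|T|/n'\le2q_i/n'$.

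2. Exposure requires $s=1$. Couple the runs with $s=1$ and $s=0$ on query $i$, keeping everything else equal. They agree until the best ordinary document is compared with the block. So exposure in the first run implies that this document lies in $T$ in the second. Each leaf of the second run constrains the ordinary order only within $T$. Hence
$$\Pr(\text{exposed}\mid s=1,\sigma)\le2\,\mathbb E[q_i\mid s=0,\sigma]/n'.$$
Since $\xi\le1/2$, we have $\Pr(s=1,\sigma)\le3\Pr(s=0,\sigma)$. The probability of exposure is thus at most $6\,\mathbb E_vq_i/n'$.

As $u_i^2\le1$, the two cases give the bound on $\mathbb E_vu_i^2$.

By (8), the average divergence in Lemma 4 is at most $16\xi^2B/(n'd)$. Choose $\xi=C\varepsilon$ so that $\delta/4>\varepsilon$. Regret at most $\varepsilon$ then forces $B>n'd/(128\xi^2)$. □

### 4.3 Results Analysis

The theorems give the following picture.

(1) *The limit per query.* Under (2), Theorems 1 and 2 show that every $p>p_*$ attains the full-order rate, and that every $p<p_*$ loses a power of $N/d$. For NDCG@k,

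$$R(\lfloor pn\rfloor)=(d/N)^{\frac12\min\{1,\,3p/(1-p)\}}$$

up to logarithmic factors. With $n/10$ judgments per query, for example, regret $\varepsilon$ needs about $d/\varepsilon^6$ queries instead of $d/\varepsilon^2$.

(2) *The limit in total.* Sampling lightens each query but does not change the order of the total cost. By Theorem 3, top-L labeling is optimal up to a constant factor when $\log(1/\varepsilon)\le n/\log n$.

(3) *The depth of the label.* For NDCG@k and ERR@k, a top-L label of the whole list does need depth of order $\log(1/\varepsilon)$. A block at $s=L$ hides $\sigma$ from this label, while $\Delta(L)\ge c2^{-L}$.

(4) *The rankers.* The lower bounds hold for linear scoring functions in dimension $d+1$. At $x=j$, give documents $h$ and $h+1$ the features $(-h-\frac12,\pm e_j/4)$, and give every other document $i$ the features $(-i,0)$. The weight vectors $(1,v)$ with $v\in\{\pm1\}^d$ realize $\mathcal F$.

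For NDCG@k, the lower bounds also hold if the learner may return any ranker. In the instances of Theorems 2 and 3, both block documents have $\mathbb E\,2^{-s_i}\ge\mu(0)/2>2/n'$. The ordinary documents share a common value of at most $2/n'$. So any list is no better than the one of $f^\pm$ that orders the block in the same way.

## 5. CONCLUSION

We have determined how far the labeling cost of top-k learning to rank can be reduced, for worst-case distributions, finite classes, a fixed cutoff and the position-based gains of [10].

(1) Per query, under (2), the full-order rate survives for budget fractions above $1/4$ for NDCG@k, above $(1-2^{-k})/2$ for ERR@k, and above $1/2$ for tNDCG@k and $\mathrm{AP}_k$. No adaptive strategy attains it with a smaller fraction.

(2) In total, $\Theta(nd/\varepsilon^2)$ judgments are necessary and sufficient for large $n$ and small $\varepsilon$ with $\log(1/\varepsilon)\le n/\log n$.

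A logarithmic gap remains at and below the threshold. Our upper bounds maximize an estimate over the class and make no claim of computational efficiency. It is also open how the thresholds change when the judgments on one query may contradict each other.
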